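# The Uplink Cost of a Posterior Sample in Bayesian Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bayesian federated learning requires samples from a posterior whose potential is a sum of convex functions held by $b$ clients. Compression, partial participation and control variates all reduce what the clients upload. We determine how far such savings can go when clients are numerous. Let $d$ be the dimension and $\kappa$ the finite-sum condition number. If $b\ge\min(\kappa,d)$, the optimal amortised cost of an independent posterior sample is $d\min(\kappa,d)$ uplink bits, summed over all clients, up to logarithmic factors. The upper bound is attained by a sampler in which clients only veto proposals, and its dependence on the accuracy is polylogarithmic. Our main result is the lower bound: $K$ samples require $Kd\min(b,\kappa,d)$ bits, up to logarithmic factors. It holds for every interactive randomised protocol, with free downlink, unlimited local computation, and arbitrary sharing of work between samples.

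## 1 INTRODUCTION

In Federated Learning (FL), data remain on the clients and uplink bandwidth is scarce. Bayesian inference makes heavy demands on that bandwidth, since it asks for many posterior samples rather than a single estimate.

Vono et al. (2022) addressed this with Quantised Langevin Stochastic Dynamics (QLSD), in which a random subset of clients uploads compressed gradients. Their variant QLSD$^\star$ uses control variates at the posterior mode to remove the effect of heterogeneity on the bias. Other approaches use local steps (Deng et al., 2021; Plassier et al., 2022; Liang et al., 2026), error feedback (Karagulyan and Richtárik, 2023), compressors with Gaussian error (Hegazy et al., 2024), or piecewise deterministic processes (Bierkens and Duncan, 2022). These works analyse particular algorithms; see Table 1. They leave open how many bits a posterior sample *must* cost.

**Table 1.** Federated samplers with non-asymptotic guarantees.

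| Method | Clients upload | Dependence on accuracy | Matching lower bound |
|---|---|---|---|
| Deng et al. (2021); Plassier et al. (2022) | local iterates | polynomial | no |
| Vono et al. (2022) | compressed gradients | polynomial | no |
| Karagulyan and Richtárik (2023) | compressed gradient corrections | polynomial | no |
| This work | vetoes | polylogarithmic | yes |

Lower bounds for distributed optimisation (Tsitsiklis and Luo, 1987; Korhonen and Alistarh, 2021) do not answer this question, because the mode has to be located only once. Gaussian targets, whose finite-bit simulation is studied by Liu (2026), do not answer it either: once the Hessians are uploaded, further samples are free. A bound that grows with the number of samples must survive any attempt to learn a preconditioner, a control variate or a surrogate posterior. Moreover, given the mode, a sample carries only $\tilde O(d)$ nats about the data. Counting the information in the output therefore cannot prove more than about $d$ bits per sample.

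**Contributions** (1) We prove that every protocol needs $\tilde\Omega(d\min(b,\kappa,d))$ uplink bits per sample, however the work is amortised. This holds even for coarse accuracy, and even if all local gradients vanish at a known mode. (2) We give a protocol with amortised cost $\tilde O(d\min(\kappa,d))$ whose outputs are jointly close to independent posterior samples in total variation. In particular, $\tilde O(d^2)$ bits per sample suffice for any number of clients and any conditioning. (3) Together, these results determine the uplink complexity when $b\ge\min(\kappa,d)$.

**Notations and Conventions** We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor. The integral of $f$ against $\mu$ is $\mu(f)$, and $\mu\le A\nu$ denotes domination of measures. The letters $C,c$ denote positive absolute constants that may change between lines. A tilde hides powers of the logarithm of the problem parameters, including the number of samples and the inverse accuracy.

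## 2 SAMPLING BY VETOES

**Problem Statement** Client $i\in[b]$ holds a potential $U_i:\mathbb R^d\to\mathbb R$. The target is

$$\pi(\theta)\propto e^{-U(\theta)},\qquad U=\sum_{i=1}^bU_i. \tag{1}$$

As in the experiments of Vono et al. (2022), only uploads are charged. Since the downlink is free, we may regard everything the server knows as public.

A *protocol* produces a sequence of bits, called its transcript. The public randomness and the previous bits determine whether it stops and, if not, which client speaks next. That client's bit may also depend on its potential and its private randomness. The output $(\hat\theta_1,\dots,\hat\theta_K)$ is a function of the transcript and the public randomness. The *cost* is the expected length of the transcript, maximised over admissible potentials. All preprocessing is included, and silence cannot be used to signal.

**Proposed Methodology** Consider a target $\nu\propto e^{-V}$ with $V=\sum_{i=0}^bV_i$, where the server holds $V_0$. Let

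$$X\sim\nu,\qquad Y\mid X\sim\mathrm N(X,\gamma I). \tag{2}$$

The proximal sampler alternately draws $Y$ given $X$ and $X$ given $Y$ (Lee et al., 2021; Chen et al., 2022). To distribute the second step, party $i$ computes the local baseline

$$\underline V_i(y)=\min_{\|u\|\le r}V_i(y+u).$$

It lets a proposal $x\sim\mathrm N(y,\gamma I)$ pass with probability

$$e^{-(V_i(x)-\underline V_i(y))}\,\mathbf 1\{V_i(x)\ge\underline V_i(y)\}, \tag{3}$$

and vetoes it otherwise. One veto is enough to discard a proposal. Running many chains together amortises the cost of polling the clients.

> **Algorithm 1: Veto sampler**
>
> **Input:** number of chains $K$, number of steps $n$, parameters $r,\gamma$, and a common initial point.
>
> Repeat $n$ times:
> 1. For each chain $k$, currently at $x_k$, the server draws $y_k\sim\mathrm N(x_k,\gamma I)$.
> 2. For $j=0,1,\dots$, until every chain has moved:
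>    - The server draws $2^j$ proposals from $\mathrm N(y_k,\gamma I)$ for each chain $k$ that has not moved.
>    - Parties $0,\dots,b$, in turn, apply (3) to the surviving proposals and announce the indices they veto. An empty list costs one bit.
>    - Each chain with a surviving proposal moves to its first one.
>
> **Output:** $x_1,\dots,x_K$.

Factorised acceptance rules appear in Michel et al. (2014) and Banterle et al. (2019), and were combined with control variates by Cornish et al. (2019). Our rejection analysis adapts the volume-growth argument of Kook et al. (2024) and Kook and Vempala (2025). Here each party has its own baseline, so no sum of potential values has to be evaluated.

**Control Variates and Initialisation** We take $V_i=U_i-\langle g_i,\cdot\rangle$, where $\sum_ig_i=0$ and $g_i$ approximates $\nabla U_i$ at the mode. These are the control variates of QLSD$^\star$. The server holds a quadratic $V_0$, which is removed gradually as in Gaussian cooling (Cousins and Vempala, 2018). When $\kappa>d$, the coordinates are adapted to an estimated covariance at each stage. Section S1.2 gives the details.

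## 3 THEORETICAL ANALYSIS

We work under the following assumptions, with $\mathtt m,\kappa,R$ known to all parties.

**H1.** Each $U_i$ is convex with $\mathtt M_i$-Lipschitz gradient, $U$ is $\mathtt m$-strongly convex, and $\sum_i\mathtt M_i\le\kappa\mathtt m$.

**H2.** For each $i$, $\|\nabla U_i(0)\|\le R\sqrt{\mathtt m}$.

The condition on $U_i$ in H1 is equivalent to the client-level co-coercivity assumption of Vono et al. (2022). The constant $R$ enters only through logarithms.

**Non-Asymptotic Analysis of the Veto Sampler**

**Theorem 1.** *Assume H1 and H2. For every $K\ge1$ and $\delta\in(0,1/2]$, there is a protocol whose output law is within $\delta$ of $\pi^{\otimes K}$ in total variation and whose cost is*

$$\tilde O\big((K+bd+d^2)\,d\min(\kappa,d)\big).$$

Vono et al. (2022) identify discretisation bias as a limitation of QLSD. In Theorem 1 the accuracy affects only the logarithmic factors.

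**A Lower Bound for All Protocols** For the converse we require much less of the output. Put $\Lambda=\log(3Kd)$.

**Theorem 2.** *There is an absolute constant $C_\star$ with the following property. Let $\min(b,\kappa,d)\ge\Lambda^{C_\star}$. Suppose that, for all potentials satisfying H1 and H2 with $R=0$, the output of a protocol can be coupled with $(\theta_k)_{k\le K}\sim\pi^{\otimes K}$ so that*

$$\mathbb P\Big(\frac{\mathtt m}{K}\sum_{k=1}^K\|\hat\theta_k-\theta_k\|^2\le\frac{d}{\Lambda^{C_\star}}\Big)\ge\frac12. \tag{4}$$

*Then the cost of the protocol is at least $Kd\min(b,\kappa,d)/\Lambda^{C_\star}$.*

Total variation error $1/2$ implies (4). So does a squared Wasserstein error of $d/(2\mathtt m\Lambda^{C_\star})$ per sample. For comparison, simply returning the mode achieves $d/\mathtt m$. The theorem allows $K$ to be exponential in a small power of $\min(b,\kappa,d)$.

**Corollary 3.** *If $b\ge\min(\kappa,d)\ge\Lambda^{C_\star}$ and $K\ge d(b+d)$, the optimal cost of sampling $\pi^{\otimes K}$ to total variation error $\delta\le1/2$ is*

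$$\tilde\Theta\big(Kd\min(\kappa,d)\big).$$

This limits what partial participation can achieve. If a participating client sends $\tilde O(d)$ bits, then $\tilde\Omega(\min(b,\kappa,d))$ participations are needed per sample. The cost is also linear in $\kappa$ until it saturates at $d^2$. Thus the square-root acceleration of kinetic Langevin dynamics (Lu, 2026) cannot give $\tilde O(d\sqrt\kappa)$ uplink bits per sample uniformly in $b$.

**Idea of the Lower Bound** Each client holds many random soft constraints, and a posterior sample nearly satisfies most of them. Let $x$ be one output, and give an observer a very noisy copy $y$ of it.

Unless the constraints relevant to $x$ have been described in detail, we show that their conditional expected number can be computed from $y$ at every point of the transcript. The observer can then bet on the clients' bits and win more than the small mutual information between $y$ and the transcript allows. A partition argument shows that describing one constraint in detail helps with only a bounded number of samples.

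Replacing a vector by a Gaussian perturbation is a familiar PAC-Bayesian device (Catoni and Giulini, 2017). The partition is inspired by the density-restoring partitions of Göös et al. (2017).

## 4 CONCLUSION

With many clients, a posterior sample costs $\tilde\Theta(d\min(\kappa,d))$ uplink bits after amortisation. No choice of compressor, memory mechanism, participation rule or learned surrogate improves this order in the worst case.

We do not prove a matching upper bound for $b\ll\min(\kappa,d)$, and we have not optimised the initialisation cost or the logarithmic factors. The veto sampler uses many rounds and local convex minimisations, and we make no claim about its running time in practice.

---

# Supplementary Material

**Notations and conventions.** We rescale so that $\mathtt m=1$. We use three standard facts.

- **(F1)** A real log-concave variable with standard deviation $\varsigma$ has density at most $1/\varsigma$. It exceeds its mean with probability at least $1/e$ (Lovász and Vempala, 2007).
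- **(F2)** A log-concave law on $\mathbb R^d$ has Poincaré constant at most $C\log(2d)\|\mathrm{Cov}\|_{\rm op}$ (Klartag, 2023).
- **(F3)** The empirical covariance of $d\,\mathrm{polylog}(d/\delta)$ independent log-concave samples is within a factor $2$ of the covariance, in the semidefinite order, with probability $1-\delta$. This follows from exponential tails and the matrix Chernoff bound; see also Adamczak et al. (2010).

## S1 PROOF OF THEOREM 1

### S1.1 Supporting Lemmata

Let $\nu=Z^{-1}e^{-V}$ with $V=\sum_{i=0}^bV_i$ strongly convex, where each $V_i$ is convex with Lipschitz gradient. Assume that the minimiser $x^\star$ of $V$ satisfies

$$\sum_i\|\nabla V_i(x^\star)\|\le1. \tag{S1}$$

We consider two cases.

- **(a)** $V$ is $1$-strongly convex and the Lipschitz constants of the $\nabla V_i$ sum to at most $\kappa$. Set $\mathsf G=\sqrt{\kappa d}$.
- **(b)** $I\preceq\mathrm{Cov}(\nu)\preceq CI$. Set $\mathsf G=d$.

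In both cases $\nu$ satisfies a Poincaré inequality with a constant $1\le\mathsf P\le C\log(2d)$.

**Lemma S1.** *Put $V^{[\rho]}(y)=\sum_i\min_{\|u\|\le\rho}V_i(y+u)$. For every $\rho\ge0$,*

$$\int e^{-V^{[\rho]}}\le Z\,e^{C(1+\rho^2\mathsf G^2)}.$$

*Proof.* Normalise $\min V=0$ and subtract from each $V_i$ its tangent plane at $x^\star$. This preserves $V$ and, by (S1), changes $V^{[\rho]}$ by at most $\rho$. We may thus assume $V_i\ge0$.

In case (a), $\|\nabla V_i\|^2\le2\,\mathrm{Lip}(\nabla V_i)V_i$. Convexity and Cauchy–Schwarz give

$$V^{[\rho]}\ge V-\rho\sqrt{2\kappa V}\ge\Big(1-\frac1{2d}\Big)V-\rho^2\kappa d.$$

For $0<\alpha\le1$ we have $V(x^\star+\alpha(x-x^\star))\le\alpha V(x)$, so $\int e^{-\alpha V}\le\alpha^{-d}Z$. This proves case (a).

In case (b), let $\mu$ be the mean of $\nu$. By (F1), every halfspace containing a point $z$ with $\|z-\mu\|\le1/10$ has mass at least $1/4$. On one such halfspace $V_i\ge V_i(z)$, so $V_i(z)\le4\nu(V_i)$. Also $\nu(V)\le\nu(\langle\nabla V,\cdot-x^\star\rangle)=d$.

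For $\alpha=10\rho>0$ and $\|u\|\le\rho$, convexity gives

$$(1+\alpha)V_i\Big(\frac{y+\alpha\mu}{1+\alpha}\Big)\le V_i(y+u)+\alpha V_i(\mu-u/\alpha).$$

Minimise over $u$ for each $i$ and sum. This yields $V^{[\rho]}(y)\ge V\big(\frac{y+\alpha\mu}{1+\alpha}\big)-4\alpha d$. The integral is therefore at most $Ze^{50\rho d}$. ∎

Set $r=1/\mathsf G$ and $\gamma=r^2/A$, where $A$ exceeds a large absolute constant. Under (2), define

$$\epsilon(y)=\mathbb P\big(\exists i:V_i(X)<\underline V_i(y)\mid Y=y\big),\qquad 
\alpha(y)=e^{V^{[r]}(y)}\int e^{-V}\,\mathrm d\mathrm N(y,\gamma I).$$

By (3), a proposal survives with probability $(1-\epsilon(y))\alpha(y)$. Its law given survival is that of $X$ given $Y=y$, conditioned on an event of probability $1-\epsilon(y)$.

**Lemma S2.** *We have $\mathbb E[1/\alpha(Y)]\le C$ and $\mathbb E[\epsilon(Y)]\le Cbe^{-A/4}$.*

*Proof.* The first expectation equals $Z^{-1}\int e^{-V^{[r]}}$, so Lemma S1 applies.

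Let $E_j$ be the set of $(x,y)$ such that $V_i(x)<\min_{\|u\|\le jr}V_i(y+u)$ for some $i$. These sets decrease to the empty set. For fixed $y$ and $i$, the corresponding set of $x$ is convex and misses the ball of radius $jr$ about $y$. Its $\mathrm N(y,\gamma I)$-measure is therefore at most $e^{-j^2A/2}$.

Outside $E_{j+1}$ we have $V(x)\ge V^{[(j+1)r]}(y)$. Hence

$$\mathbb E[\epsilon(Y)]=\sum_{j\ge1}\mathbb P(E_j\setminus E_{j+1})\le(b+1)\sum_{j\ge1}e^{-j^2A/2+C(1+(j+1)^2)}\le Cbe^{-A/4}.\qquad∎$$

Let $P$ be the kernel of the exact proximal sampler. To obtain jointly independent outputs, we show that it forgets a typical initial *point* at the Poincaré rate. The proof uses a Stein kernel (Courtade et al., 2019) and the vector-field energy of Helffer and Sjöstrand (1994).

**Lemma S3.** *For $n\ge1$,*

$$\int\mathrm{TV}(P^n(x,\cdot),\nu)^2\,\nu(\mathrm dx)\le\frac{\mathsf Pd}{\gamma}\Big(1+\frac{\gamma}{26\mathsf P}\Big)^{-(n-1)/2}.$$

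*Proof.* Let $\nu_\gamma$ be the density of $Y$, and put

$$H(y)=-\nabla^2\log\nu_\gamma(y)=\gamma^{-1}I-\gamma^{-2}\mathrm{Cov}(X\mid Y=y).$$

Then $0\preceq H\preceq\gamma^{-1}I$, and $\nu_\gamma$ has Poincaré constant at most $\mathsf P+\gamma\le2\mathsf P$.

*Step 1: a Stein kernel.* The law of $X$ given $Y=y$ is $\gamma^{-1}$-strongly log-concave. Let $(R_t)$ be its Langevin semigroup and set

$$\varphi_v=\gamma^{-1}\int_0^\infty R_t\langle v,\cdot-\mathbb E[X\mid y]\rangle\,\mathrm dt.$$

By synchronous coupling, $\varphi_v$ is $\|v\|$-Lipschitz. Define the matrix $T=T(x,y)$ by $Tv=\nabla\varphi_v(x)$, so that $\|T\|_{\rm op}\le1$. For Lipschitz $f$,

$$\partial_v\mathbb E[f(X)\mid y]=\gamma^{-1}\mathrm{Cov}(\langle v,X\rangle,f(X)\mid y)=\mathbb E[\langle Tv,\nabla f(X)\rangle\mid y]. \tag{S2}$$

Take $f=\varphi_v$ in the second equality and apply the conditional Poincaré inequality. This gives

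$$\mathbb E[T^\top T\mid y]\preceq I-\gamma H(y). \tag{S3}$$

*Step 2: coercivity.* For a bounded smooth vector field $w$ with bounded derivative, put $\mathcal E(w)=\nu_\gamma(\|\nabla w\|_F^2+w^\top Hw)$ and $\psi=-\mathrm{div}(\nu_\gamma w)/\nu_\gamma$. Integration by parts gives

$$\nu_\gamma(\psi^2)=\nu_\gamma\big(\mathrm{tr}((\nabla w)^2)+w^\top Hw\big)\le\mathcal E(w),\qquad 
\langle v,\nu_\gamma(w)\rangle=\mathrm{Cov}(\langle v,Y\rangle,\psi(Y)).$$

Thus $\|\nu_\gamma(w)\|^2\le2\mathsf P\mathcal E(w)$. Adding the Poincaré inequality, $\nu_\gamma(\|w\|^2)\le4\mathsf P\mathcal E(w)$.

For a bounded measurable vector field $u$, define

$$\bar u(x)=\mathbb E[u(Y)\mid x],\qquad w(y)=\mathbb E[\bar u(X)\mid y],\qquad \Delta=\mathbb E\|u(Y)-\bar u(X)\|^2.$$

Bessel's inequality for Gaussian linear functions gives $\gamma\mathbb E\|\nabla\bar u(X)\|_F^2\le\Delta$. By (S2), the same bound holds for $\nabla w(Y)$. Jensen's inequality gives $\nu_\gamma(\|u-w\|^2)\le\Delta$. Hence $\gamma\mathcal E(w)\le3\Delta+2\gamma\nu_\gamma(u^\top Hu)$, and

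$$\nu_\gamma(\|u\|^2)\le\frac{26\mathsf P}{\gamma}\big(\Delta+\gamma\nu_\gamma(u^\top Hu)\big). \tag{S4}$$

*Step 3: Fisher matrices.* Let $p_n(x,\cdot)$ be the density of $P^n(x,\cdot)$ and let $q_n(y,\cdot)=\mathbb E[p_n(X,\cdot)\mid y]$. As a function of $x$, $p_n$ is a Gaussian convolution of a bounded function, so (S2) applies to it.

Let $\mathcal I_n(x)$ and $\mathcal J_n(y)$ be the Fisher information matrices of these two families. By data processing, both are at most $\gamma^{-1}I$. Cauchy–Schwarz and (S2) give

$$\mathcal J_n(y)\preceq\mathbb E[T^\top\mathcal I_n(X)T\mid y],\qquad 
\mathcal I_{n+1}(x)\preceq\mathbb E[\mathcal J_n(Y)\mid x].$$

Write $a_n=\mathbb E\|\mathcal I_n(X)\|_F^2$ and $a_n'=\mathbb E\|\mathcal J_n(Y)\|_F^2$. The first inequality and (S3) imply

$$2a_n'\le2\,\mathbb E\langle T\mathcal J_n,\mathcal I_nT\rangle_F\le a_n'-\gamma\,\mathbb E\,\mathrm{tr}(\mathcal J_nH\mathcal J_n)+a_n.$$

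The second implies $a_{n+1}\le a_n'-\mathbb E\|\mathcal J_n-\mathbb E[\mathcal J_n\mid X]\|_F^2$. Applying (S4) to the columns of $\mathcal J_n$, we obtain

$$a_n-a_{n+1}\ge\frac{\gamma}{26\mathsf P}a_n'\ge\frac{\gamma}{26\mathsf P}a_{n+1},\qquad a_1\le d/\gamma^2.$$

Finally, apply the Poincaré inequality to $\sqrt{p_n(\cdot,z)}$ and integrate over $z$. For independent $X,X'\sim\nu$,

$$\mathbb E\big\|\sqrt{p_n(X,\cdot)}-\sqrt{p_n(X',\cdot)}\big\|_{L^2}^2\le\frac{\mathsf P}2\,\mathbb E\,\mathrm{tr}\,\mathcal I_n\le\frac{\mathsf P}2\sqrt{da_n}.$$

This $L^2$ distance dominates total variation. Averaging over $X'$ finishes the proof. ∎

### S1.2 Proof of Theorem 1

*One run.* Run Algorithm 1 with $K'$ chains from an initial law at most $e^2\nu$. Couple each chain with an exact proximal chain. Every iterate of the latter has law at most $e^2\nu$.

By Lemma S2, at a given step the probability that the coupling fails or that $\epsilon(y)>1/2$ is at most $Cbe^{-A/4}$. Until such a failure occurs, a step of a chain uses $O(1)$ proposals in expectation. Doubling the batches increases this number by at most a factor two.

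Given their common starting point, the exact chains are independent. By Lemma S3, we can take $A=\tilde O(1)$ and $n=\tilde O(\mathsf G^2)$ so that the output agrees with a sample from $\nu^{\otimes K'}$, except with any prescribed inverse-polynomial probability.

Each proposal is vetoed at most once. Under the polynomial cap imposed below, an index costs $\tilde O(1)$ bits and a step takes $\tilde O(1)$ passes through the clients. Outside the failure events, the expected cost of the run is therefore

$$\tilde O\big((K'+b)\mathsf G^2\big). \tag{S5}$$

*Control variates.* Let $\eta=c/(\kappa d+b)$. Find $x_0$ within distance $\eta$ of the mode, using rounded values and gradients. We use gradient descent if $\kappa\le d$, at cost $\tilde O(bd\kappa)$. Otherwise we use the ellipsoid method (Grötschel et al., 1988), at cost $\tilde O(bd^3)$.

Each client then uploads $\nabla U_i(x_0)$ to accuracy $\eta$. Subtracting the average gives vectors $g_i$ with sum zero. For $0\le\lambda\le\kappa d$, set

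$$V_i=U_i-\langle g_i,\cdot\rangle\quad(i\ge1),\qquad V_0=\tfrac\lambda2\|\cdot-x_0\|^2,$$

and let $\nu_\lambda$ be the resulting law. Its mode is within $\eta$ of $x_0$, so (S1) holds for small $c$.

*Cooling.* Start with the law $\mathrm N(x_0,(\kappa d+2\kappa)^{-1}I)$, followed by $\nu_{\kappa d}$. Divide $\lambda$ by $1+1/d$ until $\lambda\le1/d$, and finish with $\nu_0=\pi$. There are $\tilde O(d)$ stages. Each law is at most $e^2$ times the next, for the following reasons.

- At the first stage, this follows from $0\le U-\min U\le\kappa\|\cdot-x_0\|^2+1$.
- For $\lambda>\lambda'$, Jensen's inequality bounds $\mathrm d\nu_\lambda/\mathrm d\nu_{\lambda'}$ by $\exp\big(\frac{\lambda-\lambda'}2\nu_{\lambda'}(\|\cdot-x_0\|^2)\big)$. Integration by parts and convexity give $\lambda'\nu_{\lambda'}(\|\cdot-x_0\|^2)\le d+1$.
- At the last stage, use the same density bound with $\pi(\|\cdot-x_0\|^2)\le(\sqrt d+1)^2$.

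A sample from one stage is thus a valid initial point for the next.

*Coordinates.* If $\kappa\le d$, scaling by $\sqrt{1+\lambda}$ puts each stage in case (a).

If $\kappa>d$, draw $\tilde O(d)$ additional samples at each stage and apply (F3). If $\mu\le e^2\nu$ are log-concave, then

$$e^{-2}\mathrm{Cov}(\mu)\preceq\mathrm{Cov}(\nu)\preceq12e^4\mathrm{Cov}(\mu).$$

The second inequality follows from (F1), since a real density bounded by $a$ has variance at least $1/(12a^2)$. The estimate at one stage therefore supplies coordinates in which the next stage is in case (b).

In both cases the map back to the original coordinates is a contraction; in case (b) this is because $\mathrm{Cov}(\nu_\lambda)\preceq I$ originally. Hence (S1) is preserved.

*Total cost.* Use $\tilde O(d)$ chains at each intermediate stage and $K$ at the last. Summing (S5) gives a bound $B_0$ of the stated order on the expected numbers of bits and proposals outside the failure events.

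Make the total failure probability at most $\delta/2$, and halt if either count exceeds $4B_0/\delta$. By Markov's inequality, halting adds at most $\delta/2$ to the error. The failure events add at most $2B_0$ to the expected cost. ∎

## S2 PROOF OF THEOREM 2

Notation from Section S1 is not retained.

### S2.1 The hard instance

Set

$$N=(Kd)^{40},\qquad \ell=\sqrt{2\log N},\qquad \beta=\lfloor\ell^{-10}\min(b,\kappa,d)\rfloor,$$

$$n=\lceil\beta\ell^5\rceil,\qquad D=\lfloor d/n\rfloor,\qquad h=\beta\ell^{-50},\qquad s=\beta\ell^{-3}.$$

For large $C_\star$, the hypothesis forces $\ell$ to exceed any given absolute constant and gives $\Lambda^{C_\star}\ge\ell^{100}$. In particular $h\ge\ell^3$. Below, $o(1)$ refers to $\ell\to\infty$.

Let $\upsilon$ be the uniform law on the sphere $\mathbb S$ of radius $\sqrt n$ in $\mathbb R^n$. It satisfies $\int e^{\langle a,v\rangle}\upsilon(\mathrm da)\le e^{\|v\|^2/2}$.

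Split the first $nD$ coordinates of $\theta$ into blocks $\theta^{(1)},\dots,\theta^{(D)}\in\mathbb R^n$. For each $i\in[\beta]$ and $m\in[D]$, draw independent *rows* $a_{im1},\dots,a_{imN}\sim\upsilon$. Define

$$\mathsf K_{im}=\Big\{z:\max_j|\langle a_{imj},z\rangle|\le\ell\sqrt n\Big\},$$

$$U_i(\theta)=\frac{\|\theta\|^2}{2b}+\mathbf 1\{i\le\beta\}\,\frac{\ell^6}2\sum_{m=1}^D\mathrm{dist}(\theta^{(m)},\mathsf K_{im})^2.$$

These potentials satisfy H1, since $1+\beta\ell^6\le\kappa$. They also satisfy $\nabla U_i(0)=0$.

Let $x_{km}$ be the unit vector in the direction of $\hat\theta_k^{(m)}$, chosen arbitrarily if that block vanishes. Say that client $i$ *rejects* a unit vector $x$ in block $m$ if

$$\max_j|\langle a_{imj},x\rangle|>\ell+4/\ell.$$

Let $\mathcal K_m$ be a largest subset of $[K]$ whose vectors $x_{km}$ have pairwise inner products at most $10^{-6}$ in absolute value.

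**Lemma S4.** *Under (4), the following hold together with probability at least $1/2-o(1)$.*

1. *Client $i$ rejects $x_{km}$ for at most a fraction $\ell^{-3}$ of the triples $(i,k,m)\in[\beta]\times[K]\times[D]$.*
2. *$\sum_m|\mathcal K_m|\ge KD/2$.*

*Proof.* The posterior is a product over blocks. By Šidák's inequality, the standard Gaussian measure of an intersection of symmetric slabs is at least the product of their measures (Šidák, 1967). Thus $\bigcap_i\mathsf K_{im}$ has Gaussian measure at least $(1-\frac1{2N})^{N\beta}\ge e^{-\beta}$.

Consequently the block posterior satisfies $\pi_m\le e^\beta\mathrm N(0,I_n)$. Nonnegativity of its relative entropy with respect to $\mathrm N(0,I_n)$ also gives

$$\pi_m\Big(\sum_i\mathrm{dist}(\cdot,\mathsf K_{im})^2\Big)\le2\beta\ell^{-6}.$$

Write $z_{km}=\theta_k^{(m)}$ for the exact samples and $x^*_{km}=z_{km}/\|z_{km}\|$. Since $n\ge\beta\ell^5$, Gaussian concentration and a union bound show that, with probability $1-o(1)$,

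$$\|z_{km}\|\ge\frac{\sqrt n}{1+\ell^{-2}},\qquad|\langle x^*_{km},x^*_{k'm}\rangle|\le10^{-7}$$

for all $m$, $k$ and $k'\ne k$.

By Markov's inequality, with probability $1-o(1)$, all but a fraction $\ell^{-3}/2$ of the triples satisfy $\mathrm{dist}(z_{km},\mathsf K_{im})\le1/\ell$. For those triples, $\max_j|\langle a_{imj},x^*_{km}\rangle|\le\ell+3/\ell$.

A matrix with $\beta\le n$ independent rows of law $\upsilon$ has operator norm at most $C\sqrt n$, except with probability $e^{-n}$ (Vershynin, 2018). Take a union bound over the blocks and the $N^\beta$ choices of one row per client. With probability $1-o(1)$,

$$\sum_i\max_j\langle a_{imj},v\rangle^2\le Cn\|v\|^2\qquad\text{for all }m\text{ and }v.$$

On the event in (4), the average of $\|x_{km}-x^*_{km}\|^2$ is at most $\ell^{-14}$. The fraction of triples with $\max_j|\langle a_{imj},x_{km}-x^*_{km}\rangle|>1/\ell$ is therefore at most $C\ell^{-7}$. This proves the first claim. At least half of the pairs $(k,m)$ satisfy $\|x_{km}-x^*_{km}\|\le10^{-7}$, which proves the second. ∎

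### S2.2 Supporting Lemmata

We detect rows just beyond the rejection threshold with the trigonometric polynomial

$$\phi(z)=\sin^{2q}\Big(\frac{\pi z}{2\ell_1}\Big),\qquad \ell_1=\ell+5/\ell,\qquad q=\lceil3\ell^6\rceil.$$

For a unit vector $x$, put $\bar S=N\int\phi(\langle a,x\rangle)\upsilon(\mathrm da)$. This number does not depend on $x$.

**Lemma S5.** *The following hold.*

1. *$\phi(z)\le N^{-10}$ whenever $|z|\le\ell+4/\ell$.*
2. *$c\ell^{-2}\le\bar S\le1/2$.*
3. *$|\phi^{(j)}|\le(C\ell^5)^j(\phi+N^{-10})$ for every $j\ge0$.*

*Proof.* Put $\alpha=\pi/(2\ell_1)$. In the range of the first claim,

$$\phi\le\cos^{2q}(\alpha/\ell)\le e^{-q\alpha^2/\ell^2}\le e^{-6\ell^2}\le N^{-10}.$$

It follows that $\bar S\le2Ne^{-(\ell+4/\ell)^2/2}+N^{-9}\le1/2$. On $|z-\ell_1|\le\ell^{-2}$ we have $\phi\ge c$. The density of $\langle a,x\rangle$ there is at least $c(1-z^2/n)^{(n-3)/2}\ge c/N$. This proves the second claim.

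Leibniz's rule gives $|\phi^{(j)}(z)|\le(2q\alpha)^j|\sin\alpha z|^{(2q-j)_+}$. According as $|\sin\alpha z|\ge1/2$ or not, this is at most $(4q\alpha)^j\phi(z)$ or $(4q\alpha)^j4^{-q}$. ∎

If $F(x)=\int e^{\mathrm i\langle\xi,x\rangle}\mu(\mathrm d\xi)$ with $\mu$ compactly supported, define

$$\widehat F(y)=\int e^{\mathrm i\langle\xi,y\rangle+\|\xi\|^2/(2s)}\mu(\mathrm d\xi).$$

This operation is linear, and $\widehat F(x+G/\sqrt s)$ is unbiased for $F(x)$ when $G\sim\mathrm N(0,I_n)$. The noise is much longer than a unit vector. The next lemma shows that the estimate is nevertheless accurate for diffuse mixtures of rows.

**Lemma S6.** *Let $p\in\{1,2\}$. Let $\zeta$ be a measure on $\mathbb S^p$ of mass at most $N^2$, with $\zeta\le e^{2h}\upsilon^{\otimes p}$. Put*

$$F(x)=\int\prod_{u=1}^p\phi(\langle a_u,x\rangle)\,\zeta(\mathrm da).$$

*For each fixed $x$, with probability at least $1-N^{-2}$,*

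$$|\widehat F(x+G/\sqrt s)-F(x)|\le\ell^{-3}F(x)+N^{-1}.$$

*Proof.* The tensor $\nabla^jF(x)$ is a sum of $p^j$ terms, according to which factor receives each derivative. Put $\Phi(a)=\prod_u(\phi(\langle a_u,x\rangle)+N^{-10})\le4$. By Lemma S5, the squared Frobenius norm of each term is at most

$$(C\ell^5)^{2j}\iint\Phi(a)\Phi(a')\max_u|\langle a_u,a'_u\rangle|^j\,\zeta(\mathrm da)\zeta(\mathrm da').$$

Split the integral according to whether the maximum exceeds $L_j=C\sqrt{n(h+j)}$. The first part is at most $L_j^j(F(x)+N^{-7})^2$.

For the second part, use $\zeta\otimes\zeta\le e^{4h}\upsilon^{\otimes2p}$. Under $\upsilon^{\otimes2p}$ the inner products are sub-Gaussian with variance proxy $n$. By Cauchy–Schwarz, this part is at most $L_j^je^{-h}$ if the constant in $L_j$ is large. Thus, for $j\ge1$,

$$\|\nabla^jF(x)\|_F\le(C\ell^5)^j\,(n(h+j))^{j/4}\,(F(x)+N^{-2}). \tag{S6}$$

The Hermite generating function shows that the component of $\widehat F(x+G/\sqrt s)$ in the $j$th Gaussian chaos has $L^2$ norm $\|\nabla^jF(x)\|_F/\sqrt{s^jj!}$. For $r\ge2$, its $L^r$ norm is at most $r^{j/2}$ times larger (Janson, 1997, Theorem 5.10).

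Take $r=\ell^2$, and use (S6) together with $(h+j)^{j/4}\le C^jh^{j/4}\sqrt{j!}$. We obtain

$$\|\widehat F(x+G/\sqrt s)-F(x)\|_{L^r}\le(F(x)+N^{-2})\sum_{j\ge1}\Big(\frac{C\ell^{12}\sqrt{nh}}s\Big)^{j/2}\le C\ell^{-15/4}(F(x)+N^{-2}).$$

Markov's inequality concludes the proof, since $e^{-r}=N^{-2}$. ∎

For a unit vector $x$, write $\mathsf S(x)=\{a\in\mathbb S:|\langle a,x\rangle|\ge\ell\}$.

**Lemma S7.** *Let $\sigma\le N^4\upsilon$ have mass $|\sigma|\le N$. There is a partition of $\mathbb S$ into at most $N^3+1$ measurable cells, each equipped with at most nine unit vectors called its centres, such that every unit vector $x$ satisfies*

$$\sigma\Big\{a\in\mathsf S(x):|\langle x,v\rangle|\le\tfrac1{100}\text{ for all centres }v\text{ of the cell of }a\Big\}\le N^{-1/10}|\sigma|+N^{-1}.$$

*Proof.* While the unassigned set has mass at least $N^{-1}$, form a cell as follows. Start with the whole unassigned set $E$ and no centres. Suppose some unit vector $v$ has inner product at most $1/100$ in absolute value with each chosen centre, and satisfies $\sigma(E\cap\mathsf S(v))\ge N^{-1/10}\sigma(E)$. Then add $v$ as a centre and replace $E$ by $E\cap\mathsf S(v)$. Repeat for as long as possible.

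Ten additions would leave mass at least $N^{-2}$. However, every signed sum of ten such centres has squared norm at most $10.9$. The sub-Gaussian bound would then give

$$\sigma(E)\le N^4\,2^{10}e^{-100\ell^2/21.8}<N^{-2}.$$

So the construction stops with at most nine centres, and the cell has mass at least $N^{-2}$.

If $x$ has inner product at most $1/100$ in absolute value with all these centres, then $\mathsf S(x)$ contains less than a fraction $N^{-1/10}$ of the cell's mass. Give the final unassigned set no centres, and sum over the cells. ∎

### S2.3 Heavy and marked rows

Put $B=\lfloor KD\beta h\ell^{-6}\rfloor$. Then

$$c\,\ell^{-71}Kd\min(b,\kappa,d)\le B\le N^{1/20}.$$

It suffices to rule out a protocol of cost at most $B/20$. Truncate and pad such a protocol to exactly $B$ bits. By Markov's inequality, we can fix its public randomness so that the conclusions of Lemma S4 hold with probability at least $0.44$. Let $\Pi$ be its transcript.

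Given the inputs, the probability of a transcript prefix is a product of one factor per client. Hence the clients' inputs are independent conditionally on any prefix, and a new bit changes only the conditional law of its sender's input.

Fix a client $i\le\beta$ and a block $m$. Let $p_t$ be the conditional law of its rows $A=(a_j)_{j\le N}$ given the first $t$ bits. For $J\subset[N]$ of size one or two, let $f_{t,J}$ be the density of $A_J$ under $p_t$, relative to $\upsilon^{\otimes|J|}$. The following definitions apply to every possible value of $A$.

- At time $t$, whenever a set $J$ of one or two non-heavy rows has $f_{t,J}(A_J)>e^h$, declare its rows **heavy**. Process the sets in a fixed order until none remains. Heavy rows stay heavy.
- Row $j$ is **marked** at the first time when it is heavy or $f_{t,\{j\}}(a_j)>N^2$.

Rows change status only when their client speaks.

**Lemma S8.** *Over all clients and blocks, the expected number of heavy rows is at most $CKD\beta\ell^{-6}$. The expected number of marked rows is at most $CB$.*

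*Proof.* Fix a possible transcript, which fixes all the functions $f_{t,J}$. Under the prior, the event $\{\max_tf_{t,J}(A_J)>e^h\}$ has probability at most $Be^{-h}$. These events are independent for disjoint sets of rows.

A union bound over transcripts and sets bounds the probability of $u$ disjoint heavy sets by

$$2^B(\beta DN^2Be^{-h})^u\le2^Be^{-uh/2}.$$

Their expected number is thus at most $C(1+B/h)$, which proves the first claim.

Similarly, the probability that $u$ rows cross the threshold $N^2$ is at most $2^B(\beta DB/N)^u\le2^BN^{-u/2}$. This proves the second. ∎

Let $\sigma_t$ be the intensity, under $p_t$, of the rows marked exactly at time $t$:

$$\sigma_t=\int\sum_j\mathbf 1\{j\text{ is marked at time }t\}\,\delta_{a_j}\,p_t(\mathrm dA).$$

If the $t$th bit has conditional probability at least $1/N$, then $p_t\le Np_{t-1}$. A row unmarked at time $t-1$ satisfies $f_{t-1,\{j\}}(a_j)\le N^2$. Therefore $\sigma_t\le N^4\upsilon$.

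In that case apply Lemma S7 to $\sigma_t$, and give each newly marked row the centres of its cell. Otherwise give it no centres. A row keeps these centres from then on.

For a unit vector $x$, define two functions of the transcript:

$$\mathsf r_{im}(x)=p_B(\text{client }i\text{ rejects }x\text{ in block }m),$$

$$\mathsf h_{im}(x)=\sum_tp_t\Big(\#\big\{j:\ j\text{ becomes heavy at time }t\text{ and has a centre }v\text{ with }|\langle x,v\rangle|\ge\tfrac1{400}\big\}\Big).$$

**Lemma S9.** *With probability at least $0.4$, the transcript has the following properties.*

1. *Each bit has conditional probability at least $1/N$ given its predecessors.*
2. *The masses $|\sigma_t|$, summed over times, clients and blocks, total at most $N^{1/15}$.*
3. *Some block $m$ and unit vector $x$ satisfy $\sum_i(\mathsf r_{im}(x)+\mathsf h_{im}(x))\le5\beta\ell^{-3}$.*

*Proof.* The first property fails with probability at most $B/N$.

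By the tower property, the sum in the second property has the same expectation as the number of marked rows. Lemma S8 and Markov's inequality give that property with probability $1-o(1)$. In the same way, with probability $1-o(1)$,

$$\sum_{i,m,t}p_t(\#\{j:\ j\text{ becomes heavy at time }t\})\le KD\beta\ell^{-4}.$$

Suppose a unit vector has inner product at least $1/400$ in absolute value with $u$ of the vectors $(x_{km})_{k\in\mathcal K_m}$. Their Gram matrix gives $u/400^2\le1+10^{-6}u$, so $u\le C$. Since each row has at most nine centres,

$$\sum_m\sum_{k\in\mathcal K_m}\sum_i\mathsf h_{im}(x_{km})\le CKD\beta\ell^{-4}.$$

Given $\Pi$, the fraction of rejecting triples is an average of $\beta$ independent variables in $[0,1]$. By Chebyshev's inequality, it is within $\ell^{-3}$ of its conditional mean with probability $1-o(1)$. Together with Lemma S4, this gives

$$\sum_{i,k,m}\mathsf r_{im}(x_{km})\le2KD\beta\ell^{-3},\qquad\sum_m|\mathcal K_m|\ge KD/2,$$

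with probability at least $0.44-o(1)$. Averaging over the pairs with $k\in\mathcal K_m$ proves the third property. ∎

### S2.4 Proof of Theorem 2

*Step 1: side information.* Choose $(m,x)$ as a function of $\Pi$, satisfying Lemma S9 whenever possible, with $x$ always a unit vector. For independent $G,G'\sim\mathrm N(0,I_n)$, set

$$y=x+G/\sqrt s,\qquad y'=x+G'/\sqrt s,\qquad\Xi=(m,y,y').$$

Compare the conditional law of $\Xi$ with a uniform block and two centred Gaussians. This bounds the mutual information by $I(\Xi;\Pi)\le\log D+s$.

Let $P$ be the law of $\Pi$, and let $(Q_\xi)$ be any family of laws on transcripts. If $\Xi$ and $\Pi$ were independent, the event $Q_\Xi(\Pi)\ge e^LP(\Pi)$ would have probability at most $e^{-L}$. Data processing for relative entropy therefore gives

$$\mathbb P\Big(\log\frac{Q_\Xi(\Pi)}{P(\Pi)}\ge L\Big)\le\frac{s+\log(2D)}L. \tag{S7}$$

We construct a family that violates (S7).

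*Step 2: a statistic for each client.* Fix a value $\xi=(m,y,y')$, and consider the rows of client $i\le\beta$ in block $m$. Call a row **live** at time $t$ if it is not heavy and either it is unmarked or it has a centre $v$ with $|\langle y',v\rangle|\ge1/200$. The live sets decrease with time. They depend only on $A$, $\xi$ and the transcript prefix.

Summing over rows live at time $t$, define functions of $z\in\mathbb R^n$ by

$$S_{1,t}=\sum_j\phi(\langle a_j,z\rangle),\qquad S_{2,t}=\sum_{j\ne j'}\phi(\langle a_j,z\rangle)\phi(\langle a_{j'},z\rangle),\qquad W_t=2-S_{1,t}+S_{2,t}.$$

Since $0\le\phi\le1$, we have $S_{2,t}\ge S_{1,t}^2-S_{1,t}$. Hence

$$W_t\ge1+(1-S_{1,t})^2,\qquad S_{1,t}+S_{2,t}\le4W_t. \tag{S8}$$

Put

$$w_{i,t}=p_t\big(\widehat W_t(y)\big),\qquad w^-_{i,t}=p_t\big(\widehat W_{t-1}(y)\big).$$

*Step 3: the law $Q_\xi$.* Suppose client $i\le\beta$ speaks at time $t$. For $u\in\{0,1\}$, let $p_{t-1}^u$ be the joint sub-probability law of $A$ and the event that the next bit is $u$, given the prefix. Set $\omega_u=p^u_{t-1}(\widehat W_{t-1}(y))$, so that $\omega_0+\omega_1=w_{i,t-1}$.

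Under $Q_\xi$, choose the next bit with probability proportional to $(\omega_u)_+$. If both weights vanish, or if a client $i>\beta$ speaks, use the transition of $P$. This defines a probability law that depends on $\xi$ alone.

*Step 4: accuracy along the actual transcript.* Condition on a transcript satisfying Lemma S9, and then on $y'$. Block $m$ has at most $CBN^3$ centres, and $s\gg\log N$. Thus, with probability $1-o(1)$,

$$|\langle y'-x,v\rangle|\le1/400\quad\text{for every centre }v. \tag{S9}$$

By the definition of heavy rows, the intensities of live rows and of ordered pairs of live rows at time $t$ have density at most $N^2e^h$ under $p_t$. Under $p_{t+1}\le Np_t$, their density is at most $N^3e^h\le e^{2h}$. The same bounds hold for all their sub-measures.

These measures do not depend on $G$. We may therefore apply Lemma S6 to every one-row and two-row term of $w_{i,t}$, $w^-_{i,t}$, $\omega_0$, $\omega_1$ and $w_{i,t}-w^-_{i,t}$. There are $O(B+\beta)$ distinct terms, so all the estimates hold together with probability $1-o(1)$. We work on this event.

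By (S8), each of $w_{i,t}$, $w^-_{i,t}$ and $\omega_u$ differs from its counterpart with $W(x)$ in place of $\widehat W(y)$ by at most $4\ell^{-3}$ times that counterpart, plus $2/N$. In particular,

$$w_{i,t}\ge\tfrac12,\qquad w^-_{i,t}\ge\tfrac12,\qquad\omega_u\ge-2/N.$$

For the realised bit $u$, $\omega_u$ equals $w^-_{i,t}$ times the conditional probability of that bit. The normalising sum is at most $w_{i,t-1}+2/N$. Telescoping separately for each client, we get

$$\log\frac{Q_\Xi(\Pi)}{P(\Pi)}\ge\sum_{i\le\beta}\Big(\log w_{i,B}-\log w_{i,0}-\sum_t\log\frac{w_{i,t}}{w^-_{i,t}}\Big)-\frac{4B}N. \tag{S10}$$

*Step 5: the three terms in (S10).* Initially all rows are live and independent. Lemma S5 gives $p_0(W_0(x))\le2-\bar S+\bar S^2\le2-\bar S/2$. Hence

$$\log w_{i,0}\le\log2-\bar S/4+C\ell^{-3}.$$

If client $i$ does not reject $x$, then $S_{1,B}(x)\le N^{-9}$. Together with (S8), this gives

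$$\log w_{i,B}\ge\log2-\mathsf r_{im}(x)-C\ell^{-3}.$$

It remains to bound the effect of rows that cease to be live. Put

$$\Delta_{i,t}=p_t\big(S_{1,t-1}(x)-S_{1,t}(x)\big).$$

The difference $w_{i,t}-w^-_{i,t}$ is the estimate of $\Delta_{i,t}$ minus the estimate of a nonnegative two-row term. It is therefore at most $2\Delta_{i,t}+2/N$. Thus

$$\log(w_{i,t}/w^-_{i,t})\le4\Delta_{i,t}+4/N,$$

and the left side vanishes unless client $i$ speaks at time $t$.

A row ceases to be live in one of two ways.

- It is marked, and none of its centres satisfies $|\langle y',v\rangle|\ge1/200$. By (S9), all its centres then satisfy $|\langle x,v\rangle|\le1/100$. Lemmas S5, S7 and S9 bound the contribution of such rows to $\sum_{i,t}\Delta_{i,t}$ by $2N^{-1/10}N^{1/15}+B/N\le1$.
- It becomes heavy and has such a centre. By (S9), that centre satisfies $|\langle x,v\rangle|\ge1/400$. Since $\phi\le1$, these rows contribute at most $\sum_i\mathsf h_{im}(x)$.

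Substitute these bounds into (S10) and use Lemma S9. With probability at least $1/3$,

$$\log\frac{Q_\Xi(\Pi)}{P(\Pi)}\ge\frac{\beta\bar S}4-C\beta\ell^{-3}\ge c\beta\ell^{-2}.$$

Since $s=\beta\ell^{-3}$ and $\log(2D)\le s$, inequality (S7) bounds the probability of this event by $C/\ell$. This is a contradiction for large $\ell$.

Every protocol satisfying (4) therefore has cost greater than

$$B/20\ge Kd\min(b,\kappa,d)/\Lambda^{C_\star}.\qquad∎$$
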